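\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtcolorbox{takeaway}{colback=gray!10,colframe=gray!80!black,title=\textbf{Takeaway}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}

\title{The Entropy Cone of Covariance Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance Density Neural Networks replace a covariance matrix $\bC$ by the density matrix $e^{-\beta\bC}/\Tr e^{-\beta\bC}$, whose von Neumann entropy has been stated to be sub-additive under sums of covariance matrices. We determine how far that statement can be taken. For unrestricted covariance matrices it is false: the entropies of the $2^n-1$ partial sums of $n$ matrices can equal any prescribed positive numbers. For matrices with a common null vector, such as graph Laplacians, we characterize all linear entropy inequalities that hold in every dimension. They define an explicit polyhedral cone, and restricting to connected unweighted graphs adds no further inequality. For partial sums at a fixed $\beta>0$ the number of facets is doubly exponential in $n$, yet any given rational inequality can be tested in polynomial time. We also find the sharp nonlinear bounds when $\beta>0$ and $n\ge2$ matrices with a common null vector each have entropy at most $a$. As $a\to\infty$, the supremum of the entropy of their sum is $(na-(n+1)\log a)/(n-1)+c_n+o(1)$, with $c_n$ explicit. For their average it is $e^{a-1}+O(a)$.
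\end{abstract}

\section{Introduction}

Density matrices give a way to attach an entropy to a network. \citet{db} form the Gibbs state of the graph Laplacian and prove that its entropy is sub-additive when two networks are aggregated. This property is a main reason for preferring their entropy to that of the trace-normalized Laplacian. Building on coVariance Neural Networks \citep{vnn}, \citet{cdnn} apply the same construction to a covariance matrix and obtain Covariance Density Neural Networks (CDNNs). They also introduce the multi-scale von Neumann entropy $S_\beta$ and state, in the sub-additivity theorem of their appendix, that all covariance matrices satisfy
\begin{equation}\label{eq:sub}
S_\beta(\bC_1+\dots+\bC_n)\le S_\beta(\bC_1)+\dots+S_\beta(\bC_n).
\end{equation}

Covariance matrices are routinely added or averaged. The shift operator in the EEG experiments of \citet{cdnn}, for instance, is built from an average over subjects. This raises three questions.
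\begin{enumerate}
\item \textbf{Range of validity}: For which matrices does \eqref{eq:sub} hold?
\item \textbf{Completeness}: Which other inequalities relate the entropies of different aggregates, at one temperature or at several?
\item \textbf{Sharpness}: How large can the entropy of a sum or an average actually be?
\end{enumerate}

In this work we show that, for unrestricted covariance matrices, the entropies of the partial sums can be chosen independently of one another (Theorem~\ref{thm:free}). Hence \eqref{eq:sub} fails, and no bound in terms of these entropies alone can replace it. If the matrices have a common null vector, much more than \eqref{eq:sub} is true. We describe the \textbf{entropy cone} of such families for any finite set of weights and temperatures. Every achievable vector of entropies lies in the cone, and every point of the cone is achievable up to a logarithmic error (Theorem~\ref{thm:cone}). For partial sums at $\beta>0$ we generate all the inequalities by one recursion and show that doubly exponentially many are needed (Theorem~\ref{thm:facets}). One of them divides the right side of \eqref{eq:sub} by $n-1$, and no larger divisor is possible. Finally, we compute the extremal entropy of a sum up to $o(1)$ for large entropies, and show that averaging can raise the entropy exponentially (Theorem~\ref{thm:sharp}). All proofs are in the appendix.

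\section{Background and Motivation}

\subsection*{Overview}

\textbf{Sub-additivity for networks.}
The closest earlier result is the inequality of \citet{db} for two Laplacians; see also \citet{biamonte}. Its proof adds two non-negative relative entropies and uses the zero eigenvalue of the sum. Our necessary conditions come from the same two facts. What we add is that they are also sufficient, in the sense of Theorem~\ref{thm:cone}, together with the structure of the resulting cone and the sharp nonlinear bounds. We know of no earlier result on the optimality or completeness of \eqref{eq:sub}.

\textbf{From Laplacians to covariances.}
\citet{cdnn} adapt that proof by shifting each summand until its smallest eigenvalue is zero. They then use that the sum of the shifted matrices is singular. This holds only if the shifted matrices have a common null vector, so their argument establishes \eqref{eq:sub}, for $\beta>0$, under that extra assumption.

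\textbf{Averaging layers.}
\citet{gd} bound the partition function of an averaged random-walk Laplacian by the geometric mean over the layers. Within a mean-field approximation they deduce that the entropy of the average is at most the average entropy. We will see that the exact counterpart for combinatorial Laplacians fails by an exponential margin.

\textbf{Entropy cones.}
The search for all linear entropy inequalities is classical for the \emph{marginals} of one joint state \citep{pippenger}. The Shannon cone is not polyhedral for four or more variables \citep{matus}, the holographic cone is polyhedral \citep{bao}, and fractional coverings and packings index a large family of Shannon inequalities \citep{mt}. The Gibbs states of partial sums are not defined as marginals of a joint state, and they obey different laws. For example, strong sub-additivity fails for them (Section~\ref{sec:examples}).

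\medskip
Logarithms are natural, $\R_+=[0,\infty)$ and $[n]=\{1,\dots,n\}$ with $n\ge2$. A covariance matrix is any real symmetric positive semidefinite matrix.

\begin{definition}[Density Matrix and Entropy]
For a symmetric matrix $\bA$ let $Z(\bA)=\Tr e^{-\bA}$, $\rho(\bA)=e^{-\bA}/Z(\bA)$ and
\[
S(\bA)=-\Tr\bigl(\rho(\bA)\log\rho(\bA)\bigr)=\log Z(\bA)+\Tr\bigl(\rho(\bA)\bA\bigr).
\]
The multi-scale entropy of $\bC$ is $S_\beta(\bC)=S(\beta\bC)$.
\end{definition}

We have $S(\bA+c\bI)=S(\bA)$, and $\log Z(\bA)\le S(\bA)$ when $\bA\succeq0$. The relative entropy of $\rho(\bB)$ with respect to $\rho(\bA)$ is non-negative \citep{carlen}, which is the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
\log Z(\bA)\ge S(\bB)-\Tr\bigl(\rho(\bB)\bA\bigr).
\end{equation}

\begin{definition}[Entropy Profile]
A \emph{family} is a list $\bC_1,\dots,\bC_n$ of covariance matrices of a common, arbitrary size $m$. For $x\in\R^n$ put $\bC(x)=\sum_jx_j\bC_j$, and for $J\subseteq[n]$ put $\bC_J=\sum_{j\in J}\bC_j$. The \emph{profile} of the family on a finite non-empty set $\X\subset\R^n$ is the vector $\bigl(S(\bC(x))\bigr)_{x\in\X}$.
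\end{definition}

The vector $x$ carries both the mixing weights and the inverse temperature. Thus $x=\beta\one_J$ gives $S_\beta(\bC_J)$, $x=(\beta/n)\one_{[n]}$ gives the entropy of the average, and $x=0$ gives $\log m$. Several multiples of one vector give the scales of a filter bank.

\begin{definition}[Grounded Family and Simple Multiplex]
A family is \emph{grounded} if its members have a common non-zero null vector. A \emph{simple multiplex} is the family of combinatorial Laplacians of $n$ connected, simple, unweighted and pairwise edge-disjoint graphs on one vertex set.
\end{definition}

Laplacians are grounded by the constant vector. So are the covariance matrices of EEG recordings under a common average reference, because the channels then sum to zero. Members of a grounded family need not commute.

\begin{takeaway}
Every inequality between entropies of aggregates, at any set of scales, is a constraint on entropy profiles. We therefore ask which profiles occur.
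\end{takeaway}

\section{The Entropy Cone}

We start with unrestricted families.

\begin{theorem}[Arbitrary Profiles]\label{thm:free}
Let $\X\subset\R^n\setminus\{0\}$ be finite, with no element a positive multiple of another. Every $s\in(0,\infty)^{\X}$ is exactly the profile of a family of diagonal covariance matrices. The matrices can be taken all singular or all positive definite.
\end{theorem}

In particular, for any $\beta\ne0$ the $2(2^n-1)$ numbers $S_{\pm\beta}(\bC_J)$, $J\neq\emptyset$, can be any positive numbers. The assumption on $\X$ is needed, since $t\mapsto S(t\bA)$ is non-increasing for $t\ge0$.

A version of \eqref{eq:sub} for all covariance matrices must therefore involve some other quantity. One is obtained by running the argument of \citet{db} on all $n$ matrices at once.

\begin{proposition}[Corrected Sub-Additivity]\label{prop:fix}
For $\beta>0$ and every family,
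\[
(n-1)\,S_\beta(\bC_{[n]})\le\sum_jS_\beta(\bC_j)+\beta\Bigl(\lambda_{\min}(\bC_{[n]})-\sum_j\lambda_{\min}(\bC_j)\Bigr).
\]
The last term vanishes for grounded families.
\end{proposition}

We now determine all the linear inequalities that grounded families satisfy.

\begin{definition}[Entropy Cone]
The cone $\Gamma(\X)$ consists of all $s\in\R_+^{\X}$ for which there are vectors $v_x\in\R_+^n$, $x\in\X$, such that
\begin{equation}\label{eq:cone}
s_x-v_x\cdot x\ge0,\qquad s_x-v_x\cdot x\ge s_y-v_y\cdot x\qquad(x,y\in\X).
\end{equation}
We call $v$ a \emph{certificate} for $s$.
\end{definition}

As a projection of a polyhedral cone, $\Gamma(\X)$ is polyhedral. The coordinate $v_{x,j}$ plays the role of the mean energy of $\bC_j$ in the state $\rho(\bC(x))$. The second group of conditions is the usual test for interpolation by a convex function, as in \citet{afriat}.

\begin{theorem}[Profiles of Grounded Families]\label{thm:cone}
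Let $\X\subset\R^n$ be finite.
\begin{enumerate}[label=(\alph*)]
\item The profile of every grounded family lies in $\Gamma(\X)$.
\item For every $s\in\Gamma(\X)$, some grounded family of diagonal matrices has a profile $\hat s$ with
\[
\|\hat s-s\|_\infty\le c_\X\log(2+\|s\|_\infty),
\]
where $c_\X$ depends only on $\X$.
\item For every $s\in\Gamma(\X)$, every $\varepsilon>0$ and all sufficiently large $t$, some simple multiplex has a profile $\hat s$ with $\|\hat s/t-s\|_\infty\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{corollary}[All Linear Inequalities]\label{cor:all}
For $c\in\R^{\X}$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\sum_xc_xS(\bC(x))\ge0$ for all grounded families, of every size.
\item $\sum_xc_xS(\bC(x))$ is bounded below over all simple multiplexes.
\item $c\cdot s\ge0$ for all $s\in\Gamma(\X)$.
\end{enumerate}
For rational $\X$ and $c$, this can be decided in time polynomial in their bit length.
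\end{corollary}

So diagonal grounded families, non-commuting grounded families and unweighted graphs all obey the same linear inequalities.

For partial sums the certificate can be eliminated. Fix $\beta>0$ and write $\Gamma_n$ for the cone of $\X=\{\beta\one_J:\emptyset\ne J\subseteq[n]\}$, with coordinates $s_J$. Rescaling $v$ shows that $\Gamma_n$ does not depend on $\beta$.

\begin{definition}[Packing Recursion]
A \emph{fractional packing} of $K\subseteq[n]$ gives weights $w_J\ge0$ to the non-empty proper subsets $J$ of $K$, with $\sum_{J\ni j}w_J\le1$ for every $j\in K$. For $s\in\R^{2^n-1}$ define, by induction on $|K|$,
\begin{equation}\label{eq:rec}
F_K(s)=\min_w\Bigl\{s_K+\sum_Jw_J\bigl(F_J(s)-s_K\bigr)\Bigr\},
\end{equation}
where $w$ runs over the fractional packings of $K$. In particular $F_{\{j\}}(s)=s_{\{j\}}$.
\end{definition}

\begin{theorem}[Inequalities for Partial Sums]\label{thm:facets}
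We have $\Gamma_n=\{s:F_{[n]}(s)\ge0\}$. For $n\ge5$ the number of facets of $\Gamma_n$ is at least $2^{\binom{n}{\lceil n/2\rceil}}$ and at most $2^{n(n+1)2^n}$.
\end{theorem}

Choosing one packing for each $K$ turns $F_{[n]}\ge0$ into a linear inequality, and these inequalities imply all the others. They also tell us which collections of partial sums control the full sum.

\begin{corollary}[Optimal Constants]\label{cor:nu}
Let $\beta>0$, let $\mathcal H$ be a non-empty collection of non-empty proper subsets of $[n]$, and let $\nu\ge1$ be the largest total weight of a fractional packing supported on $\mathcal H$. The smallest $c$ such that
\[
S_\beta(\bC_{[n]})\le c\,\max_{J\in\mathcal H}S_\beta(\bC_J)
\]
for all grounded families, or for all simple multiplexes, is $\nu/(\nu-1)$. If $\nu=1$, no such $c$ exists.
\end{corollary}

The singletons have $\nu=n$, so the factor $n-1$ in Proposition~\ref{prop:fix} cannot be increased, even for unweighted graphs. A lower-order nonlinear improvement is still possible, and we now find it.

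\begin{definition}[Extremal Entropy]
Fix $n\ge2$ and $\beta>0$, and let $\bar\bC=\bC_{[n]}/n$. For $u>0$ and $a\ge1$, let $M_u(a)$ be the supremum of $S_{u\beta}(\bar\bC)$ over all grounded families with $S_\beta(\bC_j)\le a$ for every $j$.
\end{definition}

The sum corresponds to $u=n$ and the average to $u=1$.

\begin{theorem}[Sharp Bounds for Sums and Averages]\label{thm:sharp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For fixed $u>1$, as $a\to\infty$,
\[
(u-1)\,M_u(a)=ua-(u+1)(1+\log a)+\log\frac{(u-1)^u}{u}+o(1).
\]
\item $\lfloor e^{a-1}\rfloor\le M_1(a)\le e^{a-1}+3a+O(1)$.
\item For $u<1$ and every $a\ge1$, $M_u(a)=\infty$.
\end{enumerate}
The same statements hold if the supremum is restricted to Laplacians of connected weighted graphs.
\end{theorem}

For two networks of entropy at most $a$, the inequality of \citet{db} bounds the entropy of the aggregate by $2a$. The true supremum is $2a-3\log a-3-\log2+o(1)$.

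Part (a) also shows that the logarithm in Theorem~\ref{thm:cone}(b) is necessary in general. By the proof of Corollary~\ref{cor:nu}, the point $(a,\dots,a,na/(n-1))$ lies in the cone of the singletons and the full sum. A grounded profile within distance $\delta$ of it forces $na/(n-1)-\delta\le M_n(a+\delta)$, and so $\delta\ge\frac{n+1}{2n-1}\log a-O(1)$.

\begin{takeaway}
Without a common null vector, the entropies of partial sums are unrelated. With one, and for $\beta>0$, sub-additivity improves by exactly a factor $n-1$ and belongs to a complete, doubly exponential list of inequalities.
\end{takeaway}

\section{Worked Examples}\label{sec:examples}

\textbf{Two channels.}
Let $\bC_1$ and $\bC_2$ be the $2\times2$ correlation matrices with correlations $1/2$ and $-1/2$. Take $\beta=5$, one of the EEG scales of \citet{cdnn}. Each matrix has entropy $\log(1+e^{-5})+5/(1+e^5)<0.041$. Their sum is $2\bI$, with entropy $\log2>0.69$. So \eqref{eq:sub} already fails in dimension two.

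\textbf{Two and three layers.}
For $n=2$ the recursion gives $F_{12}=\min\{s_{12},s_1,s_2,s_1+s_2-s_{12}\}$. Hence non-negativity and the inequality of \citet{db} describe $\Gamma_2$ completely. For $n=3$, packing $\{1,2,3\}$ by its singletons, by $\{1,2\}$ and $\{3\}$, or by its pairs with weight $1/2$ gives
\begin{gather*}
2s_{123}\le s_1+s_2+s_3,\qquad s_{123}+s_{12}\le s_1+s_2+s_3,\\
s_{123}+s_{12}+s_{13}+s_{23}\le2(s_1+s_2+s_3).
\end{gather*}

\textbf{Overlapping aggregates.}
The collection $\{\{1,2\},\{2,3\}\}$ has $\nu=1$. So $s_{123}$ is not bounded by any multiple of $s_{12}+s_{23}$, and strong sub-additivity fails for simple multiplexes. Adding the third pair raises $\nu$ to $3/2$ and gives the optimal bound $s_{123}\le3\max\{s_{12},s_{13},s_{23}\}$.

\section{Conclusions and Limitations}

Sub-additivity of the covariance density entropy is false in general. For matrices with a common null vector we have characterized every linear inequality that holds in all dimensions, and found the sharp asymptotic bounds for sums and averages.

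These are worst-case results over all dimensions. Since $S\le\log m$, examples with large entropy must have exponentially many variables, and typical data may be far from them. We do not describe the exact set of profiles in a fixed dimension, or for small entropies, where the error in Theorem~\ref{thm:cone}(b) dominates. Theorem~\ref{thm:sharp} is shown to be sharp for weighted graphs; for unweighted graphs we only determine the linear inequalities. The stability theorems and experiments of \citet{cdnn} do not use \eqref{eq:sub} and are unaffected by its failure.

\section{Impact Statement}

This work is theoretical. It shows that the multi-scale entropy of a covariance matrix pooled over subjects need not reflect the entropies of the individual subjects, which matters if it is used as a group-level summary of neurological data.

\appendix
\section{Appendix}

\subsection*{Proof of Theorem~\ref{thm:free}}

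We use the Poincar\'e--Miranda theorem \citep{kulpa}: a continuous map $g:[0,T]^p\to\R^p$ has a zero if each $g_i$ is positive on the face $t_i=0$ and negative on the face $t_i=T$.

Choose $N$ with $\log N>\max_xs_x$, and let $\bB(r)=\diag(0,r,\dots,r)$ have size $N$. Then $S(\bB(0))=\log N$ and $S(\bB(r))\to0$ as $r\to\infty$. Choose $T$ with $S(\bB(T))<\min_xs_x$. For $t\in[0,T]^{\X}$ and $R>0$ define
\[
\bA_j=\bigoplus_{y\in\X}\Bigl(\frac{y_j}{|y|^2}\,\bB(t_y)-R\,\frac{y_j}{|y|}\,\bI_N\Bigr),\qquad \bA(x)=\sum_jx_j\bA_j,
\]
where $|\cdot|$ is the Euclidean norm. For $x\in\X$, block $y$ of $\bA(x)+R|x|\bI$ is
\[
\frac{x\cdot y}{|y|^2}\,\bB(t_y)+R\Bigl(|x|-\frac{x\cdot y}{|y|}\Bigr)\bI_N .
\]
For $y=x$ this is $\bB(t_x)$. For $y\ne x$ the coefficient of $R$ is strictly positive, by Cauchy--Schwarz and the assumption on $\X$. Hence $S(\bA(x))\to S(\bB(t_x))$ as $R\to\infty$, uniformly in $t$.

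For large fixed $R$, the continuous function $g_x(t)=S(\bA(x))-s_x$ is therefore positive where $t_x=0$ and negative where $t_x=T$. Take a common zero $t$ of the $g_x$. Put $\bC_j=\bA_j-\lambda_{\min}(\bA_j)\bI$ to get singular covariance matrices, and add $\bI$ to get positive definite ones. These shifts do not change the profile. \qed

\subsection*{Proof of Proposition~\ref{prop:fix}}

Absorb $\beta$ into the matrices. Both sides are unchanged when a multiple of $\bI$ is added to some $\bC_j$, so assume $\lambda_{\min}(\bC_j)=0$ for all $j$. Write $\bB=\bC_{[n]}$. Summing \eqref{eq:gibbs} over $\bA=\bC_j$ gives
\[
\sum_jS(\bC_j)\ge\sum_j\log Z(\bC_j)\ge nS(\bB)-\Tr\bigl(\rho(\bB)\bB\bigr)=(n-1)S(\bB)+\log Z(\bB).
\]
Finally, $\log Z(\bB)\ge-\lambda_{\min}(\bB)$. \qed

\subsection*{Proof of Theorem~\ref{thm:cone} and Corollary~\ref{cor:all}}

\textbf{Part (a).}
Let $s$ be the profile of a grounded family and put $v_{x,j}=\Tr\bigl(\rho(\bC(x))\bC_j\bigr)\ge0$. Then $s_x-v_x\cdot x=\log Z(\bC(x))$. This is non-negative because $\bC(x)$ has the eigenvalue $0$. It is at least $s_y-v_y\cdot x$ by \eqref{eq:gibbs} with $\bA=\bC(x)$ and $\bB=\bC(y)$.

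\medskip\noindent\textbf{Making the certificate strict.}
For the converse we give each $x\in\X$ its own highly degenerate energy level and make that level dominate $Z(\bC(x))$. This competition between energy and degeneracy is familiar from the random-energy model \citep{derrida}. We first have to break ties between levels.

The function $\phi(z)=\sum_j\log(1+e^{-z_j})$ is positive and strictly convex on $\R^n$. Put
\[
v^0_x=-\nabla\phi(x)\in(0,1)^n,\qquad s^0_x=\phi(x)+v^0_x\cdot x=\sum_jS(\diag(0,x_j))>0 .
\]
Then $s^0_x-v^0_x\cdot x=\phi(x)>0$. For $y\ne x$ we have $s^0_y-v^0_y\cdot x=\phi(y)+\nabla\phi(y)\cdot(x-y)<\phi(x)$. Multiply $(s^0,v^0)$ by a constant, depending only on $\X$, so that each of these strict inequalities has slack at least $1$.

Given $s\in\Gamma(\X)$ with certificate $v$, and $\gamma>0$, let $(s',v')=(s,v)+\gamma(s^0,v^0)$. All its coordinates are positive, and $f_x:=s'_x-v'_x\cdot x$ satisfies
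\begin{equation}\label{eq:strict}
f_x\ge\gamma,\qquad f_x\ge s'_y-v'_y\cdot x+\gamma\quad(y\ne x).
\end{equation}
Below, $p=|\X|$.

\medskip\noindent\textbf{Part (b).}
Take $\gamma=\log(2+\|s\|_\infty)$ and $N_y=\lceil e^{s'_y}\rceil\le2e^{s'_y}$. Define the grounded family
\[
\bC_j=(0)\oplus\bigoplus_{y\in\X}v'_{y,j}\,\bI_{N_y}.
\]
Fix $x\in\X$. Then $Z(\bC(x))\ge e^{f_x}$. By \eqref{eq:strict}, each of the $p$ blocks other than block $x$, including the null block, has mass at most $2e^{-\gamma}$ under $\rho(\bC(x))$. The state is uniform within each block. So $S(\bC(x))$ is the Shannon entropy of the block masses plus the mean logarithm of the block size, and
\[
|S(\bC(x))-\log N_x|\le\log(p+1)+2p\,e^{-\gamma}\max_y\log N_y .
\]
For every $y$ we have $0\le\log N_y-s_y\le\gamma\|s^0\|_\infty+\log2$. Since $e^{-\gamma}\|s\|_\infty\le1$ and $\gamma e^{-\gamma}\le1$, the right side of the display is bounded in terms of $\X$ alone. As $\gamma\ge\log2$, this gives $|S(\bC(x))-s_x|\le c_\X\gamma$.

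\medskip\noindent\textbf{Part (c).}
We use two published results.
\begin{itemize}
\item There is an absolute constant $\alpha$ such that, for all large even $N$ and all $3\le d\le\sqrt N$, some simple $d$-regular graph on $N$ vertices has adjacency matrix of norm at most $\alpha\sqrt d$ on the orthogonal complement of the constant vector. This follows from Theorem~1.1 of \citet{cgj}.
\item If two graphs on the same $N$ vertices have maximum degrees with $2\Delta_1\Delta_2<N$, the vertices of the second can be permuted so that the graphs share no edge \citep{ss}.
\end{itemize}

Fix $\gamma$ with $\gamma\|s^0\|_\infty<\varepsilon$. Implied constants below do not depend on $t$. Take disjoint vertex blocks of sizes $N_y=2\lceil e^{ts'_y}\rceil$ for $y\in\X$. In layer $j$, put on block $y$ a regular graph as above, of degree $\lceil tv'_{y,j}\rceil$. The degrees grow linearly in $t$ and the block sizes exponentially. So for large $t$ these graphs exist, and by the second result we can permute them one at a time within each block to make the layers edge-disjoint. In the same way, add to each layer a path through all the vertices of all blocks that avoids every edge placed so far. The Laplacians $\bL_1,\dots,\bL_n$ now form a simple multiplex.

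Let $\mathbf P_y$ be the projection onto the constant vector of block $y$. The Laplacian of a path has norm at most $4$, so in operator norm
\[
\Bigl\|\bL_j-t\bigoplus_yv'_{y,j}(\bI-\mathbf P_y)\Bigr\|=O(\sqrt t).
\]
Fix $x\in\X$ and let $g_t(r)=t^{-1}\log Z(r\bL(x))$. By Weyl's inequality, for each fixed $r$,
\[
g_t(r)=\frac1t\log\Bigl(p+\sum_y(N_y-1)e^{-tr\,v'_y\cdot x}\Bigr)+O(t^{-1/2})
\longrightarrow\max\Bigl\{0,\ \max_y\bigl(s'_y-r\,v'_y\cdot x\bigr)\Bigr\}.
\]
By \eqref{eq:strict}, the limit equals $s'_x-r\,v'_x\cdot x$ on some interval $[1-\eta,1+\eta]$. Each $g_t$ is convex, so $g_t'(1)$ lies between its difference quotients on $[1-\eta,1]$ and on $[1,1+\eta]$. Both tend to $-v'_x\cdot x$, hence so does $g'_t(1)$. (This standard step is often called Griffiths' lemma.) Therefore
\[
S(\bL(x))/t=g_t(1)-g_t'(1)\longrightarrow s'_x ,
\]
and $|s'_x-s_x|<\varepsilon$.

\medskip\noindent\textbf{The corollary.}
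Statement (iii) implies (i) by part (a), and (i) implies (ii). If $c\cdot s<0$ for some $s\in\Gamma(\X)$, part (c) with small $\varepsilon$ gives simple multiplexes with $c\cdot\hat s\to-\infty$. So (ii) implies (iii). Statement (iii) is decided by minimizing $c\cdot s$ subject to \eqref{eq:cone}. This is a linear program with $(n+1)p$ non-negative variables and $p^2$ non-trivial constraints. \qed

\subsection*{Proof of Theorem~\ref{thm:facets}}

Take $\beta=1$ and write $v(J)=\sum_{j\in J}v_j$. Linear programming duality, used as in the Bondareva--Shapley theorem \citep{shapley}, turns \eqref{eq:rec} into
\begin{equation}\label{eq:dual}
F_K=s_K-\min\bigl\{v(K):\ v\in\R_+^K,\ \ v(J)\ge s_K-F_J\text{ for all }\emptyset\ne J\subsetneq K\bigr\}.
\end{equation}

\noindent\textbf{Description of the cone.}
Let $s\in\Gamma_n$ have certificate $(v_K)$, and put $f_K=s_K-v_K(K)\ge0$. We show $F_K\ge f_K$ by induction on $|K|$. For $\emptyset\ne J\subsetneq K$, condition \eqref{eq:cone} and the induction hypothesis give $v_K(J)\ge s_K-f_J\ge s_K-F_J$. So the restriction of $v_K$ to $K$ is feasible in \eqref{eq:dual}, and $F_K\ge f_K$. In particular $F_{[n]}\ge0$.

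Conversely, let $F_{[n]}(s)\ge0$. The zero packing gives $F_K\le s_K$. The packing with weight one on a single set $J\subsetneq K$ gives $F_K\le F_J$. Hence $0\le F_K\le s_K$ for all $K$. Let $v_K$ be a minimizer in \eqref{eq:dual}, extended by $v_{K,j}=s_K$ for $j\notin K$. Then $s_J-v_J(J)=F_J\ge0$, and it remains to check $F_J\ge s_K-v_K(J)$ for $J\ne K$. If $J\subsetneq K$, this is a constraint of \eqref{eq:dual}. Otherwise $J$ has an element outside $K$, so $s_K-v_K(J)\le0\le F_J$.

\medskip\noindent\textbf{Upper bound on the facets.}
Induction in \eqref{eq:rec} shows that $F_K$ is continuous, that $F_K(0)=0$, and that
\begin{equation}\label{eq:shift}
F_K(s+c\one)=F_K(s)+c\qquad(c\in\R).
\end{equation}
So $\one$ is an interior point of $\Gamma_n$, and the number of facets is the least number of linear inequalities that define $\Gamma_n$.

With slack variables, the packings of $K$ form a polytope given by at most $n$ equations in at most $2^{n+1}$ non-negative variables. It has at most $2^{n(n+1)}$ vertices. Choose one vertex for every $K$ and use it in place of the minimum in \eqref{eq:rec}. This produces a linear form in $s$, which is at least $F_{[n]}(s)$ because the weights are non-negative. For each $s$, some choice gives equality. So $F_{[n]}$ is a minimum of at most $2^{n(n+1)2^n}$ linear forms.

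\medskip\noindent\textbf{Lower bound on the facets.}
We find a point at which every set of size $h=\lceil n/2\rceil$ has a tie that can be broken independently of the others. Note that $3\le h<n$. For $1\le k\le n$ let
\[
d_k=n+1-\max\{k,h\}\ge1,\qquad \varphi_k=-(d_1+\dots+d_k),\qquad d=d_h .
\]
For a vector $\tau=(\tau_K)_{|K|=h}$ define $s(\tau)$, writing $k=|K|$, by
\[
s_K=\begin{cases}-d,&k=1,\\ 0,&1<k<h,\\ \tau_K,&k=h,\\ \varphi_k+kd_k,&k>h.\end{cases}
\]
We compute $F_K(s(\tau))$ from \eqref{eq:dual} for $\tau$ near $0$.

\emph{Case $k<h$.} For singletons $F_K=-d$. For $1<k<h$, by induction the constraints are $v(J)\ge|J|d$. So $F_K=-kd=\varphi_k$.

\emph{Case $k=h$.} The constraints are $v(J)\ge|J|d+\tau_K$ for $1\le|J|\le h-1$. By symmetry some minimizer is constant, and its value is $d+\max\{\tau_K,\tau_K/(h-1)\}$. Hence
\[
F_K=\varphi_h-\chi(\tau_K),\qquad \chi(z)=\max\{(h-1)z,\ z/(h-1)\}.
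\]
The two slopes of $\chi$ differ because $h\ge3$.

\emph{Case $k>h$.} We claim that $F_K=\varphi_k$ at $\tau=0$, and that near $\tau=0$
\begin{equation}\label{eq:han}
F_K=\frac1{k-1}\Bigl(\sum_{i\in K}F_{K\setminus\{i\}}-s_K\Bigr).
\end{equation}
Assume this for the smaller sizes above $h$. Adding the $k$ constraints with $|J|=k-1$ shows that $F_K$ is at most the right side of \eqref{eq:han}. Equality holds if some feasible $v$ makes all of these constraints tight. The $k$ equations have a unique solution $v(\tau)$, which is continuous in $\tau$. At $\tau=0$, the constant vector with value $d_k$ has slack
\[
jd_k-(s_K-\varphi_j)=\sum_{i=j+1}^k(d_i-d_k)
\]
in each constraint with $|J|=j$. This is zero for $j=k-1$, so that vector is $v(0)$. It is positive for $j\le k-2$, because $d_{k-1}>d_k$. Thus $v(\tau)$ is feasible for small $\tau$. This proves \eqref{eq:han}, and at $\tau=0$ it gives $F_K=s_K-kd_k=\varphi_k$.

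Iterating \eqref{eq:han} gives a constant $\kappa>0$ such that, near $\tau=0$,
\[
F_{[n]}(s(\tau))=\varphi_n-\kappa\sum_{|K|=h}\chi(\tau_K).
\]
By \eqref{eq:shift}, the preimage of $\Gamma_n$ under the affine map $(\tau,c)\mapsto s(\tau)+c\one$ is the epigraph of $\tau\mapsto-F_{[n]}(s(\tau))$. Near $0$ this function has a different gradient on each of the $2^{\binom nh}$ open orthants. So the epigraph cannot be defined by fewer than $2^{\binom nh}$ affine inequalities, and neither can $\Gamma_n$. \qed

\subsection*{Proof of Corollary~\ref{cor:nu}}

Take $\beta=1$. Let $s\in\Gamma_n$ and $a=\max_{J\in\mathcal H}s_J$. Use an optimal packing supported on $\mathcal H$ in \eqref{eq:rec}. Since $F_J\le s_J\le a$ for $J\in\mathcal H$, we get $0\le s_{[n]}+\nu(a-s_{[n]})$, that is, $(\nu-1)s_{[n]}\le\nu a$.

For sharpness let $\X=\{\one_J:J\in\mathcal H\}\cup\{\one_{[n]}\}$. Put $s_{[n]}=\nu$ and $s_J=\nu-1$ for $J\in\mathcal H$. By duality there is $v_{[n]}\in\R_+^n$ with total $\nu$ and $v_{[n]}(J)\ge1$ for all $J\in\mathcal H$. For $J\in\mathcal H$ let $v_J$ be $0$ on $J$ and $\nu$ elsewhere.

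At $x=\one_J$, the left side of \eqref{eq:cone} is $\nu-1$ and no right side exceeds $\nu-1$. At $x=\one_{[n]}$, the left side is $0$ and no right side is positive, because each $J$ is a proper subset. So $s\in\Gamma(\X)$. By Theorem~\ref{thm:cone}(c), which applies to $\beta\X$ for any $\beta>0$, a constant $c$ that is valid for simple multiplexes satisfies $\nu\le c(\nu-1)$. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}

By rescaling the matrices we take $\beta=1$. Entropy is not convex in the matrix, so we pass to a convex trace function that it controls.

\begin{lemma}[Energy Tail of an Average]\label{lem:tail}
Let $\bC_1,\dots,\bC_n$ be covariance matrices with $S(\bC_j)\le a$, and let $\mu_i$ be the eigenvalues of $\bar\bC$. For $b\ge2$ and $\epsilon=b^2e^{2-b}$,
\[
\sum_{i:\,\mu_i\ge b}\mu_ie^{-\mu_i}\le e^{a-1+\epsilon}.
\]
\end{lemma}

\begin{proof}
Let $\psi(z)=ze^{-z}$ for $z\ge b$, and extend $\psi$ to $[0,b]$ by its tangent line $e^{-b}(b^2-(b-1)z)$. The function $ze^{-z}$ is convex on $[2,\infty)$. So $\psi$ is convex and non-negative, and $\psi(z)\le ze^{-z}$ for $z\ge2$. On $[0,2]$ we have $\psi(z)\le b^2e^{-b}\le\epsilon e^{-z}$. Thus $\psi(z)\le(z+\epsilon)e^{-z}$ for all $z\ge0$. With $E_j=\Tr(\rho(\bC_j)\bC_j)$,
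\[
\Tr\psi(\bC_j)\le Z(\bC_j)(E_j+\epsilon)=e^{S(\bC_j)+\epsilon}\,(E_j+\epsilon)e^{-(E_j+\epsilon)}\le e^{a+\epsilon-1}.
\]
The map $\bA\mapsto\Tr\psi(\bA)$ is convex whenever $\psi$ is convex \citep{carlen}. So the same bound holds for $\Tr\psi(\bar\bC)$, which is at least the sum in the statement.
\end{proof}

\noindent\textbf{The construction.}
Let $k=\lfloor e^{a-1}\rfloor$. For $\mu>0$ and $R>0$ let $N=\lfloor ke^\mu/(\mu+1)\rfloor\ge1$. Define diagonal matrices with the following coordinates:
\begin{itemize}
\item one coordinate on which every $\bC_j$ is $0$;
\item for each $j$, a block of $k-1$ coordinates on which $\bC_j$ is $0$ and every other $\bC_i$ is $R$;
\item a block of $N$ coordinates on which every $\bC_j$ is $\mu$.
\end{itemize}
In each $\bC_j$, the $k$ zero eigenvalues outweigh the last block. Only one of them survives in the average.

Put $W=Ne^{-\mu}\le k/(\mu+1)$. As $R\to\infty$,
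\[
S(\bC_j)\to\log(k+W)+\frac{\mu W}{k+W}<\log k+\frac{(1+\mu)W}{k}\le a .
\]
So $S(\bC_j)<a$ for large $R$. The matrix $u\bar\bC$ has eigenvalue $0$ once and $u\mu$ with multiplicity $N$, and its other eigenvalues tend to infinity with $R$. Therefore, for every $\mu>0$,
\begin{equation}\label{eq:low}
M_u(a)\ge\log(1+V)+\frac{u\mu V}{1+V},\qquad V=Ne^{-u\mu}.
\end{equation}

If $u<1$, then $V\to\infty$ as $\mu\to\infty$, which proves (c). If $u=1$, then $V\to0$ and $\mu V\to k$, which proves the lower bound in (b).

If $u>1$ and $a$ is large, let $\mu>0$ solve $ke^{-(u-1)\mu}=ua(\mu+1)$. Then $\mu\sim a/(u-1)$, $V\sim ua$ and
\[
(u-1)\mu=a-1-\log(ua)-\log\frac a{u-1}+o(1).
\]
The right side of \eqref{eq:low} is $\log(ua)+u\mu-1/(u-1)+o(1)$. Multiplying by $u-1$ and substituting for $(u-1)\mu$ gives the lower bound in (a).

\medskip\noindent\textbf{Upper bounds.}
Let $u\ge1$ and $\theta=1-1/u$, and take any grounded family with $S(\bC_j)\le a$. Let $\lambda_i$ be the eigenvalues of $u\bar\bC$, and put
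\[
Z=\sum_ie^{-\lambda_i}\ge1,\qquad E=\frac1Z\sum_i\lambda_ie^{-\lambda_i},\qquad s=S(u\bar\bC)=\log Z+E .
\]
Average \eqref{eq:gibbs} over $\bA=\bC_j$ with $\bB=u\bar\bC$. Since $\log Z(\bC_j)\le a$, we get
\begin{equation}\label{eq:first}
a\ge s-E/u=\theta s+u^{-1}\log Z .
\end{equation}

For $u=1$ this says $\log Z\le a$. Lemma~\ref{lem:tail} with $b=2a$, together with $Z\ge1$, gives
\[
E\le2a+\exp\bigl(a-1+4a^2e^{2-2a}\bigr)=2a+e^{a-1}+O(1).
\]
This completes (b).

Now let $u>1$. By \eqref{eq:first}, $M_u(a)\le a/\theta$, and it suffices to consider families with $s\ge M_u(a)-1$. All error terms below are uniform over these families. The lower bound gives $s=a/\theta+O(\log a)$, and then \eqref{eq:first} gives $\log Z=O(\log a)$. Hence $T:=E-1$ satisfies $T=a/\theta+O(\log a)$.

By the choice of $T$ we have $\sum_i(\lambda_i-T)e^{-\lambda_i}=Z$. The common null vector contributes $-T$ to this sum, and no eigenvalue up to $T$ contributes a positive amount. So
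\[
Z+T\le\sum_{\lambda_i>T}(\lambda_i-T)e^{-\lambda_i}.
\]
For $\lambda>T$ we have $(\lambda-T)e^{-\theta\lambda}\le e^{-\theta T-1}/\theta$ and $e^{-\lambda/u}\le(u/T)\,(\lambda/u)e^{-\lambda/u}$. Multiply these two bounds, sum over $i$, and apply Lemma~\ref{lem:tail} with $b=T/u\to\infty$. This gives
\[
Z+T\le\frac{u}{\theta T}\,e^{a-2-\theta T+o(1)}.
\]
On the other hand, the weighted AM--GM inequality gives
\[
Z+T=\theta\cdot\frac Z\theta+\frac1u\cdot uT\ge(Z/\theta)^\theta(uT)^{1/u}.
\]
Take logarithms, multiply by $u$ and use $\log Z+T=s-1$:
\[
(u-1)s\le ua-(u+1)+(u-1)\log u-\log\theta-(u+1)\log T+o(1).
\]
Since $\log T=\log a-\log\theta+o(1)$ and $(u-1)\log u+u\log\theta=\log\bigl((u-1)^u/u\bigr)$, this is the upper bound in (a).

\medskip\noindent\textbf{Weighted graphs.}
Laplacians are grounded, so only \eqref{eq:low} needs to be transferred. The construction has the form $\bC_j=(0)\oplus\diag(c_{j,1},\dots,c_{j,r})$ with $S(\bC_j)<a$. After an arbitrarily small perturbation, all $c_{j,i}$ are positive.

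Take $r$ outer vertices and a core of $q$ vertices. In layer $j$, join each pair of core vertices with weight $1$, and join outer vertex $i$ to each core vertex with weight $c_{j,i}/q$. Every layer is connected. Fix a non-zero $x\in\R_+^n$ and let $c_i=\sum_jx_jc_{j,i}$. On vectors that are supported on the core and sum to zero, $\bL(x)$ acts as the scalar $q\sum_jx_j+\sum_ic_i/q$. These $q-1$ eigenvalues contribute $o(1)$ to both $\Tr e^{-\bL(x)}$ and $\Tr\bigl(\bL(x)e^{-\bL(x)}\bigr)$ as $q\to\infty$. On the orthogonal complement, in the basis formed by the normalized indicator of the core and the outer vertices, $\bL(x)$ is
\[
\begin{pmatrix}\sum_ic_i/q&-c^\top/\sqrt q\\ -c/\sqrt q&\diag(c)\end{pmatrix}\longrightarrow\bC(x).
\]
So $S(\bL(x))\to S(\bC(x))$. Applying this to the coordinate vectors and to $x=(u/n)\one_{[n]}$ proves \eqref{eq:low} for connected weighted graphs. \qed

\end{document}
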